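# Nonadaptive group testing with many lies: The price of a lie

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many tests one lie costs in an optimal nonadaptive algorithm for the $K$-channel model. Here $K$ is fixed, there are $t$ targets among $n$ elements, up to $L$ answers are wrong, $t\to\infty$ and $n/t\to\infty$. For $L\gg t\ln(n/t)$ random tests give the right price, which in the multiaccess channel is about $1.191\,t$ and involves the golden mean. We prove that for every $K\ge2$ the price is strictly higher when $L\ll t\ln(n/t)$. If $n=O(t^3)$ and $t\ll L\ll t\ln(n/t)$, the multiaccess price is asymptotically $et/2\approx1.359\,t$. It is attained by an explicit algorithm that is shorter than the probabilistic bound by an unbounded factor. For $n=O(t^3)$ we also find the price in the binary model whenever $L\gg t$, and for every $K$ when $t\ll L\ll t\ln(n/t)/\ln\ln(n/t)$.

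*Key words:* Group testing, Searching with lies, Multiaccess channel, Plotkin bound, Concatenated codes.

*AMS classification:* 94B65, 05D40, 94B25.

## 1 Introduction

An unknown target set $T$ is hidden among $n$ elements. It has either exactly $t$ members or at most $t$ members; we put $\omega=2$ in the first case and $\omega=1$ in the second. A test is an arbitrary set $X$ of elements, and its correct result is
$$f(X,T)=\min\{K,|X\cap T|\}.$$
The cases $K=1$ and $K=2$ are the *binary* and *multiaccess channel* models. A nonadaptive algorithm is a list of $N$ tests. We write $N^*$ for the least length of an algorithm that identifies every $T$ despite up to $L$ wrong results. Throughout, $K$ is finite and fixed,
$$t\to\infty,\qquad \Lambda=\ln(n/t)\to\infty,$$
and $A\ll B$ means $A/B\to0$.

Zhigljavsky (2010) bounded $N^*$ from above using random tests. For fixed $L$, the leading term of his bound does not depend on $L$. In the multiaccess channel his best test size is about $\varphi n/t$, where $\varphi=(1+\sqrt5)/2$. We turn to the situation where the lies do govern the leading term. What is the true price $N^*/L$ of a lie, and does the golden mean belong to the problem or only to the method?

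The answer depends on the number of lies. Theorem 4 in Section 4, our main result, gives for the multiaccess channel
$$N^*\sim\frac{e^{\varphi}}{\varphi^3}\cdot\frac{2Lt}{\omega}\quad\text{if } L\gg t\Lambda,$$
$$N^*\sim\frac e2\cdot\frac{2Lt}{\omega}\quad\text{if } t\ll L\ll t\Lambda\text{ and } n=O(t^3).$$
The first formula follows from standard arguments. The second needs a new lower bound and a new construction. A second price appears for every $K\ge2$. For $n=O(t^3)$ and $t\ll L\ll t\Lambda/\ln\Lambda$ we identify it through the value of a game. In the binary model the two prices coincide. The lower bound also shows, for $K\ge2$ and with no upper restriction on $n$, that a whole interval of lie fractions requires exactly the order $t^2\Lambda$ of tests (Corollary 1).

Du and Hwang (2000) give the background. For fixed $t$, the largest tolerable fraction of lies in the binary model goes back to Dyachkov, Rykov and Rashad (1989). Without lies, the classical lower bound of Dyachkov and Rykov (1982) falls short of the random bound by a factor of order $\ln t$. Kowalski and Pająk (2022) treat capped counts up to logarithmic factors. Huang and Liu (2026) and Hu and Zhang (2026) recently obtained sharp results on when individual testing stops being optimal, again without lies. The explicit algorithms of Kautz and Singleton (1964) and Porat and Rothschild (2008) are analysed through pairwise intersections. For $K=1$ that analysis cannot certify a price below $8t/\omega$, whereas we reach the optimal $2et/\omega$.

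Several ideas are borrowed. Resampling from a posterior distribution is used by Mossel et al. (2022). Lemma 2 draws on the random subsets of Radhakrishnan and Ta-Shma (2000) and on the notion of spread in Alweiss et al. (2021). The construction is a Kautz–Singleton concatenation. Its outer code uses the property of conics in characteristic two that underlies the arcs of Denniston (1969), and its inner code resembles the partition systems of Feige (1998).

Section 2 proves a general lower bound. Section 3 constructs algorithms. Section 4 combines the two and lists the particular cases.

## 2 General Lower Bound

### 2.1 Distance, efficiency and strategies

The *distance* $d$ of an algorithm is the least Hamming distance between the correct result vectors of two different targets. The algorithm withstands $L$ lies exactly when $d\ge2L+1$. We call $dt/(\omega N)$ its *efficiency*. Efficiency $c$ thus corresponds to a fraction of about $\omega c/(2t)$ of wrong answers.

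A set $S$ *saturates* a test $X$ if $|X\cap S|\ge K$. We shall use the following fact.

(∗) If $R$ and $S$ are disjoint, $|R|=\omega$ and $|S|<t$, then at least $d$ tests meet $R$ and are not saturated by $S$.

To see this, enlarge $S$ outside $R$ to $t-1$ elements. If $R=\{x\}$, compare the targets $S$ and $S\cup\{x\}$. If $R=\{x,y\}$, compare $S\cup\{x\}$ and $S\cup\{y\}$.

For $a\in[0,\infty)^K$ and $\nu\ge0$ put
$$\|a\|=\sum_j ja_j,\qquad G(\nu,a)=\Pr\Big\{\sum_{j=1}^K j\,\Pi_j<K\Big\},$$
where the $\Pi_j$ are independent Poisson variables with means $\nu a_j$. A *strategy* is a random vector $a$ with $\mathbb E\|a\|\le1$. It describes a way of choosing $S$: a test of size $\nu n/t$ receives about $\nu a_j$ batches of $j$ elements. Define
$$V(a)=\sup_{\nu>0}\nu\,\mathbb EG(\nu,a),\qquad v_K=\inf_aV(a).$$
Two nonrandom strategies are of special interest:
$$V(1,0,\dots,0)=\max_\nu\nu\Pr\{\mathrm{Po}(\nu)<K\}=:\kappa_K,\qquad V(0,\dots,0,1/K)=K/e.\tag{1}$$

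### 2.2 The lower bound

The first lemma lets us imitate a random set of elements by another, nearly disjoint, set.

**Lemma 1.** *Let $S$ contain each element $z$ independently with probability $\rho_z\le\rho<e^{-2}$, and let $Y$ be a function of $S$ with entropy $H(Y)$. If $S'$ and $S''$ are conditionally independent copies of $S$ given $Y$, then*
$$\mathbb E|S'\cap S''|\le\sqrt\rho\sum_z\rho_z+\frac{H(Y)}{\frac12\ln(1/\rho)-1}.$$

**Proof.** Put $q_z=\Pr\{z\in S\mid Y\}$. The left-hand side equals $\sum_z\mathbb Eq_z^2$. The terms with $q_z\le\sqrt\rho$ contribute at most $\sqrt\rho\sum_z\rho_z$.

Let $D$ denote the divergence between Bernoulli laws. Since the inclusions are independent,
$$\sum_z\mathbb E\,D(q_z\|\rho_z)=\sum_zI(1_{z\in S};Y)\le H(Y).$$
If $q_z>\sqrt\rho$, then $D(q_z\|\rho_z)\ge q_z\ln(q_z/\rho_z)-q_z\ge q_z^2(\frac12\ln(1/\rho)-1)$. This bounds the remaining terms. $\square$

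**Theorem 1.** *Fix a strategy $a$, consider algorithms of length $N$ and distance $d$, and put $k=N/t^2$. The efficiency is at most $V(a)+o(1)$ in each of the following cases:*

1. *$a=(1,0,\dots,0)$;*
2. *$a$ is nonrandom and $k\ll\Lambda$;*
3. *$n=O(t^3)$ and $k\ll\Lambda/\ln\Lambda$.*

**Proof.** Repeating all tests equally often preserves the efficiency, so we may assume $k\ge1$. Fix $\varepsilon\in(0,1/4)$ and choose $\bar\nu\ge1$ such that $\nu e^{K-\varepsilon\nu/4}\le\varepsilon$ for $\nu\ge\bar\nu$. Call a test *large* if it has more than $\bar\nu n/t$ elements. Put
$$b=(1-2\varepsilon)\,a\,1\{\|a\|\le\bar\nu/\varepsilon\}.$$
This vector is bounded, and Markov's inequality gives
$$\nu\,\mathbb EG(\nu,b)\le\frac{V(a)}{1-2\varepsilon}+\varepsilon\qquad(\nu\le\bar\nu).\tag{2}$$
Let $r=\lceil\theta k\rceil$, where $\theta\to\infty$. We take $\theta$ to grow so slowly that $\theta k\ll\Lambda$ in cases 2 and 3, and $r\ln r\ll\Lambda$ in case 3. Implied constants may depend on $K$, $a$ and $\varepsilon$. Tests are identified with their indices.

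*Step 1: pruning.* For each element $x$ we build a set $S_x$, initially empty. Let $A_x$ be the set of tests that contain $x$, are not large, and are not saturated by $S_x$. While some $z\notin S_x\cup\{x\}$ lies in at least $r$ tests of $A_x$, add $z$ to $S_x$ and update $A_x$.

A test is counted in at most $K$ of these additions. Hence the average of $|S_x|$ over $x$ is at most $K\bar\nu N/(tr)=o(t)$. At the end, every $z\notin S_x\cup\{x\}$ lies in fewer than $r$ tests of $A_x$. Consequently,
$$\text{any $K+1$ of the sets $A_x$ have fewer than $r$ tests in common.}\tag{3}$$
Indeed, otherwise $K$ of the elements concerned would belong to the set $S_x$ of the remaining one, and would saturate the common tests.

For a set $J$ of tests let $\deg J=|\{z:J\subseteq A_z\}|$, and put $\nu_i=(t/n)\deg\{i\}\le\bar\nu$.

Choose $R$ uniformly among the sets of $\omega$ elements. Put $S_0=\bigcup_{x\in R}S_x$, and let $\mathcal Z$ be the complement of $R\cup S_0$. Let $A$ consist of the tests in $\bigcup_{x\in R}A_x$ that $S_0$ does not saturate. Then:

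- $\Pr\{i\in A\}\le\omega\nu_i/t$ for every test $i$;
- $|A_z\cap A|<2r$ for every $z\in\mathcal Z$;
- every test in $A$ has at most $K+1$ elements outside $\mathcal Z$.

Moreover, $|S_0|=o(t)$ and $S_0\cap R=\emptyset$ with probability $1-o(1)$.

*Step 2: weights.* We need a set $A'\subseteq A$ determined by $R$, random vectors $b(i)$ for $i\in A'$, and random weights $\rho_{jz}\in[0,e^{-\Lambda/2}]$ for $1\le j\le K$ and $z\in\mathcal Z$. Given $R$, each $b(i)$ must be distributed as $b$. We also require:

- **(W1)** $\mathbb E|A\setminus A'|=o(N/t)$;
- **(W2)** $\sum_z\rho_{jz}$ has mean at most $t\,\mathbb Eb_j$, and is at most $t\,\mathbb Eb_j+o(t)$ with probability $1-o(1)$;
- **(W3)** uniformly in $R$ and $i\in A'$,
$$\mathbb E\Big(\Big|\sum_{z\in\mathcal Z:\,i\in A_z}\rho_{jz}-\nu_ib_j(i)\Big|\ \Big|\ R\Big)=o(1).$$

If $a$ is nonrandom, take $A'=A$, $b(i)=b$ and $\rho_{jz}=b_jt/n$. In case 3 these objects are supplied by Lemma 2 below.

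*Step 3: imitation.* Condition on $R$ and the weights. Independently for each $j$, form a set $S_j$ by including each $z\in\mathcal Z$ independently with probability $\rho_{jz}$. Put
$$Y_{ji}=\min\{K,|\{z\in S_j:i\in A_z\}|\},\qquad Y_j=(Y_{ji})_{i\in A}.$$
Draw $j$ conditionally independent copies of $S_j$ given $Y_j$. Call an element *repeated* if it occurs in two of the $1+2+\dots+K$ copies.

In case 1 nothing is repeated. In the other cases, note that $H(Y_j)\le|A|\ln(K+1)$ and $\mathbb E|A|=O(kt)$. Apply Lemma 1 to copies with the same $j$, and independence to copies with different $j$. The expected number of repeated elements is then $O(te^{-\Lambda/4}+kt/\Lambda)$. So the expected number of tests $i\in A$ that lie in $A_z$ for some repeated $z$ is
$$O\big(r(te^{-\Lambda/4}+kt/\Lambda)\big)=o(kt)=o(N/t).\tag{4}$$
Every other test $i\in A$ contains at least $\sum_jjY_{ji}$ distinct elements from the copies.

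By the inequality of Le Cam (1960), a sum of independent Bernoulli variables with means $\rho_z$ is within $\sum\rho_z^2$ in total variation of the Poisson law with the same mean. Also, changing a Poisson mean by $\delta$ changes the law by at most $\delta$. Hence (W3) gives, uniformly for $i\in A'$,
$$\Pr\Big\{\sum_jjY_{ji}<K\ \Big|\ R\Big\}\le\mathbb EG(\nu_i,b)+o(1).\tag{5}$$

*Step 4: counting.* Let $S_*$ contain each element outside $R$ independently with probability $\varepsilon t/n$. Consider a large test of size $\nu n/t$. Given $R$, its number of elements in $S_*$ is binomial with mean at least $\varepsilon\nu/2$. The probability that it meets $R$ and is not saturated by $S_*$ is therefore at most
$$(\omega\nu/t)\,e^{K-\varepsilon\nu/4}\le\omega\varepsilon/t.$$

Let $S$ be the union of $S_0$, $S_*$ and all the copies. Let $W$ count the tests that meet $R$ and are not saturated by $S$. Each of these is large or belongs to $A$. By (W1), (2), (4) and (5),
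$$\mathbb EW\le\frac{\omega N}t\Big(\frac{V(a)}{1-2\varepsilon}+\varepsilon+o(1)\Big).$$
By (W2) and Chebyshev's inequality, with probability $1-o(1)$ we have $S\cap R=\emptyset$ and
$$|S|\le\varepsilon t+(1-2\varepsilon)t+o(t)<t.$$
On this event $W\ge d$ by (∗). Thus $\mathbb EW\ge(1-o(1))d$, and we let $\varepsilon\to0$. $\square$

### 2.3 Weights for random strategies

We group strongly correlated tests into blocks and draw one value of $b$ for each block.

**Lemma 2.** *In case 3 of Theorem 1, the objects required in Step 2 exist.*

**Proof.** Call a set $J$ of tests *popular* if $2\le|J|\le2r$ and
$$\deg J\ge(n/t)\,r^{-3(|J|-1)}.$$
The right-hand side tends to infinity, since $r\ln r\ll\Lambda$. By (3), for each test $i$,
$$\sum_{J\ni i,\ |J|=l}\binom{\deg J}{K+1}\le\binom{\deg\{i\}}{K+1}r^{l-1}.$$
As $\deg\{i\}\le\bar\nu n/t$, at most $r^{O(l-1)}$ popular sets of size $l$ contain $i$.

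Start with the partition of $A$ into singletons. While some popular $J\subseteq A$ has all its members in different blocks, merge those blocks. The popular sets used within a final block form a hypertree. Call a block *small* if it has fewer than $2r$ tests, and let $A'$ be the union of the small blocks.

Suppose that $i\in A\setminus A'$. Starting from $\{i\}$, add edges of the hypertree, each meeting the current set in exactly one test, until the size is at least $2r$. The resulting set $I$ has fewer than $4r$ tests. For given $i$, the count of popular sets shows that only $e^{O(r\ln r)}$ sets $I$ can arise, over all choices of $R$.

For some $x\in R$, the set $A_x$ contains $r$ tests of $I$. By (3), each $I$ allows at most $K2^{4r}$ such elements $x$. Therefore
$$\Pr\{i\in A\setminus A'\}\le e^{O(r\ln r)}/n=o(1/t),$$
which proves (W1).

Given $R$, attach independent copies $b(B)$ of $b$ to the small blocks $B$, and put $b(i)=b(B)$ for $i\in B$. Fix $j$. If $\mathbb Eb_j=0$, take $\rho_{jz}=0$. Otherwise put
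$$\rho_{jz}=\frac tn(\mathbb Eb_j)\,w_z,\qquad w_z=\prod_{B\text{ small},\ B\cap A_z\ne\emptyset}\frac{b_j(B)}{\mathbb Eb_j}.$$
There are fewer than $2r$ factors, so $\rho_{jz}\le e^{-\Lambda+O(r)}\le e^{-\Lambda/2}$. Let $C$ be the variance of one factor. Given $R$, we have $\mathbb Ew_z=1$ and
$$\mathrm{Cov}(w_z,w_{z'})=\sum_{\mathcal B}C^{|\mathcal B|},\tag{6}$$
where $\mathcal B$ runs over the nonempty families of small blocks that all meet both $A_z$ and $A_{z'}$.

No set of tests taken from different blocks is popular. Hence a given family of $l<2r$ small blocks is met by at most $(2r)^l\bar\nu(n/t)r^{-3(l-1)}$ of the sets $A_{z'}$. Summing (6) gives
$$\mathrm{Var}\Big(\frac1n\sum_zw_z\Big)\le\frac{\bar\nu r^3}t\big((1+2Cr^{-2})^{2r}-1\big)=O(r^2/t).$$
This is $o(1)$ because $r=O(\ln t)$, and (W2) follows.

Finally, let $i\in A'$. The sum in (W3) equals $b_j(i)Z_i$, where
$$Z_i=\frac tn\sum_{z\in\mathcal Z:\,i\in A_z}w'_z$$
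and $w'_z$ is $w_z$ without the factor for the block of $i$. Given $R$, the mean of $Z_i$ is $\nu_i-O(t/n)$. At most $(2r)^l(n/t)r^{-3l}$ sets $A_{z'}$ contain $i$ and meet $l$ given other small blocks. The analogue of (6) for $w'$ therefore yields
$$\mathrm{Var}\,Z_i\le\bar\nu\big((1+2Cr^{-2})^{2r}-1\big)=O(1/r).$$
Since $b$ is bounded, (W3) follows. $\square$

## 3 Construction of algorithms

### 3.1 Random tests

**Lemma 3.** *Let $X$ be a random test and let $v,c_1,c_2$ be positive constants. Suppose that for all $x\ne y$ and all $S\not\ni x$,*

- *(P1) $\Pr\{x\in X,\ |X\cap S|<K\}\ge v/t$ when $|S|\le t$;*
- *(P2) $\Pr\{x\in X,\ X\cap S=\emptyset\}\ge c_1/t$ when $|S|\le2t$;*
- *(P3) $\Pr\{x,y\in X\}\le c_2/t^2$.*

*Then $X$ separates any two different targets with probability at least $(\omega v-o(1))/t$.*

**Proof.** For targets $T\ne T'$ put $R=T\triangle T'$, so that $|R|\ge\omega$. A test separates them if it contains exactly one element of $R$ and fewer than $K$ elements of $T\cap T'$.

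If $|R|\ge2v/c_1$, apply (P2) to the disjoint events $X\cap(T\cup T')=\{x\}$, $x\in R$. Their total probability is at least $2v/t$. Otherwise $|R|$ is bounded, and (P1) and (P3) give at least $|R|v/t-|R|^2c_2/t^2$. $\square$

The next theorem is the probabilistic argument of Zhigljavsky (2010), adapted to large $L$.

**Theorem 2.** *For each $c<\kappa_K$ there is $C$ such that, for large $t$ and $n/t$, algorithms of efficiency at least $c$ exist for every length $N\ge Ct^2\Lambda$.*

**Proof.** Include each element in each test independently with probability $\nu/t$, where $\nu$ attains the maximum in (1). Lemma 3 applies with any fixed $v\in(c,\kappa_K)$. By Chernoff's bound, a given pair of targets is separated by fewer than $\omega cN/t$ tests with probability at most $e^{-c'N/t}$, where $c'>0$. There are at most $(en/t)^{2t}$ pairs. $\square$

The bound (4) of Zhigljavsky (2010) is never of smaller order than $t^2\Lambda$. Indeed, by exchangeability, a random test of any fixed size separates two targets that differ in one element with probability at most $2K/t$. The sum in that bound thus has at least $\frac12\binom nt$ terms, each at least $(1-2K/t)^N$. We now remove the factor $\Lambda$.

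### 3.2 Quadratic maps in characteristic two

Let $\mathbb F$ be a field of $q$ elements and characteristic two, and let $\varepsilon=2^{-l}$ with $2^l\le q$. Take a basis of $\mathbb F$ over $\mathbb F_2$ and its dual basis with respect to the trace. Let $\Gamma$ and $\Gamma'$ be the spans of their first $l$ vectors. For $x=(\alpha,\beta,\gamma)\in\mathbb F^3$ and $\pi=(u,s,s')\in\mathbb F\times\Gamma\times\Gamma'$ define
$$h_\pi(x)=(\alpha+s\beta)u^2+\beta u+\gamma+s'\beta.$$
This map is additive in $x$.

**Lemma 4.** *If $(\alpha,\beta)\ne(0,0)$ and $\pi$ is uniform, then $\Pr\{h_\pi(x)=c\}\le(1+\varepsilon)/q$ for every $c\in\mathbb F$.*

**Proof.** If $\beta=0$, the map $u\mapsto h_\pi(x)$ is a bijection. Otherwise the equation reads
$$(\alpha'+s)u^2+u+(\gamma'+s')=0,\qquad\alpha'=\alpha/\beta,\quad\gamma'=(\gamma+c)/\beta.$$
It has at most $1+(-1)^{\mathrm{Tr}((\alpha'+s)(\gamma'+s'))}$ roots $u$. The sign averages to zero over $s'\in\Gamma'$ unless $\alpha'+s$ is orthogonal to $\Gamma'$. That happens for exactly one $s\in\Gamma$. So the mean number of roots is at most $1+2^{-l}$. $\square$

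### 3.3 Algorithms of length $O(t^2)$

**Theorem 3.** *Fix $c<v_K$ and suppose $n=O(t^3)$. For large $t$ there is an algorithm of length $O(t^2)$ and efficiency at least $c$.*

**Proof.** The laws of strategies form a convex, weakly compact set, and $G(\nu,\cdot)$ is bounded and continuous. We may therefore apply the minimax theorem of Fan (1953), which interchanges minimum and supremum for a function that is affine in both variables and continuous in the compact one. It gives a number $v>c$ and a positive random variable $\nu$ with finitely many values such that
$$\mathbb E\,\nu G(\nu,a)\ge v\quad\text{for every strategy $a$ independent of }\nu.\tag{7}$$
Since $|\partial G/\partial\nu|\le\|a\|$, we may take the values of $\nu$ and their probabilities to be rational. Let $\bar\nu$ be the largest value.

*Parameters.* Fix a small $\varepsilon=2^{-l}\le1/2$ and then a large integer $M_0\ge16$. Let $q$ be the power of two in $[M_0t,2M_0t)$, and put $M=\lfloor q/t\rfloor$. Let $m$ be the least power of two with $m\ge2\bar\nu M_0/\varepsilon$. Then $p=\nu M/m\le\varepsilon$.

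Choose an additive subgroup $U\subseteq\mathbb F$ of order $m$ and a complementary subgroup $U'$. Represent the elements by distinct triples in $\mathbb F\times\mathbb F\times U'$. There are $q^3/m\ge\varepsilon M_0^2t^3/(4\bar\nu)$ triples, which is at least $n$ for large $M_0$. For distinct elements $x,y$,
$$\Pr\{h_\pi(y)-h_\pi(x)=g\}\le(1+\varepsilon)/q\qquad(g\in U).\tag{8}$$
This follows from Lemma 4 unless $x$ and $y$ differ only in the third coordinate. In that case the difference is a nonzero member of $U'$, so the probability is zero.

*The tests.* Choose independently $\nu$, a uniform $\pi$, and a uniform coset of $U$. Keep each point of the coset independently with probability $p$, obtaining a set $P$. Put
$$X=\{x:h_\pi(x)\in P\}.$$
The probabilities of all outcomes are multiples of $1/N$ for some $N=O(q^2)=O(t^2)$. Our algorithm lists each outcome with the corresponding multiplicity. By Lemma 3, it suffices to verify (P1) with a constant greater than $c$, together with (P2) and (P3).

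*Verification.* Fix $x$ and $S\not\ni x$. For $g\in U$, let $n_g$ be the number of $y\in S$ with $h_\pi(y)-h_\pi(x)=g$. Given $\pi$ and $\nu$, the event $x\in X$ has probability $\nu M/q$. If it occurs and $n_0=0$, then
$$|X\cap S|=\sum_{g\ne0}n_g\xi_g,$$
where the $\xi_g$ are independent Bernoulli variables with mean $p$.

Let $|S|\le t$. Each $\xi_g$ is stochastically dominated by a Poisson variable with mean $(1+\varepsilon)p$. Hence the sum is less than $K$ with probability at least $G(\nu,a)$, where
$$a_j=(1+\varepsilon)\frac Mm\,\big|\{g\ne0:\min(n_g,K)=j\}\big|.$$
The vector $a$ depends only on $\pi$. By (8), $\mathbb E\|a\|\le(1+\varepsilon)^2$ and $\Pr\{n_0>0\}\le2/M_0$. Replacing $a$ by zero with probability $1-(1+\varepsilon)^{-2}\le2\varepsilon$ turns it into a strategy. So (7) gives $\mathbb E\,\nu G(\nu,a)\ge v-2\varepsilon\bar\nu$, and
$$t\Pr\{x\in X,\ |X\cap S|<K\}\ge(1-1/M_0)(v-2\varepsilon\bar\nu-2\bar\nu/M_0).$$
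This exceeds $c$ for small $\varepsilon$ and large $M_0$, proving (P1).

Let $|S|\le2t$. By (8) and Markov's inequality, with probability at least $1/4$ we have $n_0=0$ and $\sum_gn_g\le8m/M$. Given this and $x\in X$, the test avoids $S$ with probability at least $(1-p)^{8m/M}\ge e^{-16\bar\nu}$. This proves (P2).

Finally, (8) gives $\Pr\{x,y\in X\}\le2m^2/q^2$, which is (P3). $\square$

## 4 Asymptotic bounds

### 4.1 The constants

**Lemma 5.** *We have $K/4\le v_K\le K/e$, with $v_K=K/e$ for $K=1,2$. Moreover, $\kappa_1=1/e$, $\kappa_2=\varphi^3e^{-\varphi}$, and $\kappa_K>K/e$ for $K\ge2$.*

**Proof.** The upper bound on $v_K$ comes from (1). Markov's inequality gives $G(\nu,a)\ge1-\nu\|a\|/K$, and $\nu=K/2$ yields the lower bound.

For $K=1$, Jensen's inequality gives $\mathbb EG(1,a)\ge1/e$. For $K=2$ it suffices to show that $eG(2,a)\ge2-\|a\|$. With $u=2a_1$ and $z=2a_2$, this reads
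$$\psi(u)e^{-z}\ge2-u/2-z,\qquad\psi(u)=(1+u)e^{1-u}.$$

- If $u\le5/2$, then $\ln(1+u)\ge u/2$. The left-hand side is at least $e^{1-u/2-z}\ge2-u/2-z$.
- If $5/2<u\le4$, then $\psi(u)\le1$, so the left-hand side is at least $\psi(u)-z$. The function $\psi$ is convex here, and its tangent at $2.7$ gives $\psi(u)\ge0.182(10.99-2.7u)\ge2-u/2$.
- If $u>4$, the right-hand side is negative.

The values of $\kappa_1$ and $\kappa_2$ follow by differentiation. Put $p_K=\Pr\{\mathrm{Po}(K)<K\}$, so that $\kappa_K\ge Kp_K$ and $p_1=1/e$. Finally,
$$K!\,(p_{K+1}-p_K)=K^Ke^{-K}-\int_K^{K+1}u^Ke^{-u}\,du>0.\qquad\square$$

### 4.2 Asymptotics for $N^*$

**Theorem 4.** *Let $K$ be fixed, $t\to\infty$, $n/t\to\infty$ and $L\ge1$.*

*(a) If $L\gg t\Lambda$, then $N^*\sim2Lt/(\omega\kappa_K)$.*

*(b) If $L\ll t\Lambda$, then $N^*\ge(1-o(1))\,2eLt/(\omega K)$.*

*(c) Suppose that $n=O(t^3)$ and $L\gg t$. Then*
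$$N^*\sim\frac{2Lt}{\omega v_K}$$
*in each of three cases: $K=1$; $K=2$ and $L\ll t\Lambda$; $K\ge3$ and $L\ll t\Lambda/\ln\Lambda$.*

**Proof.** Part (a) follows from Theorem 2 and case 1 of Theorem 1.

For the other lower bounds we may assume $N^*\le8Lt$, since otherwise they hold trivially. Then $k\le8L/t$. Part (b) is case 2 of Theorem 1 with $a=(0,\dots,0,1/K)$. The lower bound in (c) follows from case 1 when $K=1$, and from (b) when $K=2$, in view of Lemma 5. For $K\ge3$, apply case 3 to strategies with $V(a)$ arbitrarily close to $v_K$.

For the upper bound in (c), fix $0<c<v_K$. Repeat the algorithm of Theorem 3 until its distance reaches $2L+1$. The length is at most $(2L+1)t/(\omega c)+O(t^2)$, and $t^2\ll Lt$. Now let $c\to v_K$. $\square$

**Corollary 1.** *Let $K\ge2$ and $K/e<c<\kappa_K$. There are positive constants $c_1,c_2,t_0$ such that, whenever $t\ge t_0$ and $n\ge t_0t$, the shortest algorithm of efficiency at least $c$ has length between $c_1t^2\Lambda$ and $c_2t^2\Lambda$.*

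**Proof.** The upper bound is Theorem 2. If the lower bound failed, there would be a sequence of algorithms of efficiency at least $c$ with $t\to\infty$, $n/t\to\infty$ and $k\ll\Lambda$. This contradicts case 2 of Theorem 1. $\square$

The corollary applies in particular to fixed large $t$ and $n\to\infty$. For these lie fractions the probabilistic bound has the right order, with no loss of a factor $\ln t$.

### 4.3 Particular cases

We state the results for exactly $t$ targets. With at most $t$ targets, the asymptotic lengths and prices are twice as large.

#### 4.3.1 Binary model ($K=1$)

We have $N^*\sim eLt$ if $L\gg t\Lambda$. When $n=O(t^3)$, the condition $L\gg t$ is enough. The construction is fully explicit, with $\nu=1$ in (7).

For comparison, suppose that every element lies in $w$ tests and that any two elements share at most $\mu$ tests. Then $\mu\ge w^2/N-w/n$ by the Cauchy–Schwarz inequality. The usual guarantee $w-t\mu$ is thus at most $(1+o(1))N/(4t)$, which gives the constant $4$ in place of $e$.

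#### 4.3.2 Multiaccess channel ($K=2$)

The price of a lie is asymptotically $\varphi^{-3}e^\varphi t\approx1.191\,t$ for $L\gg t\Lambda$. It is $et/2\approx1.359\,t$ for $t\ll L\ll t\Lambda$ and $n=O(t^3)$. In the second range the construction is explicit, with $\nu=2$, and the probabilistic bound exceeds $N^*$ by a factor tending to infinity.

For $n=O(t^3)$, efficiency $2/e$ is therefore a sharp dividing line. Every fixed smaller efficiency is reached with $O(t^2)$ tests. Every fixed efficiency strictly between $2/e$ and $\varphi^3e^{-\varphi}$ takes $\Theta(t^2\ln(n/t))$ tests.

#### 4.3.3 Larger values of $K$

As $K\to\infty$, the law of large numbers gives $\kappa_K\sim K$. By Lemma 5, the ratio of the prices in parts (c) and (a) of Theorem 4 then lies between $e-o(1)$ and $4+o(1)$.

We have no closed form for $v_K$ when $K\ge3$. The price also remains undetermined outside the ranges of Theorem 4, for instance when $L=O(t)$, or when $n\gg t^3$ and $L=O(t\Lambda)$.
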